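# Sharp Disentanglement via Mechanism Sparsity, down to Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Mechanism sparsity* identifies latent factors up to a relation called *consistency*, provided the Jacobians of the transition function span a space with one dimension per edge of the causal graph. We strengthen this conclusion and weaken this hypothesis. Two factors can be mixed by a model with $s$ spare edges if and only if both are Gaussian and at most $s$ additional edges give them the same parents and children. For $s=0$ this determines the exact identifiability class, which can be much smaller than the consistency class. It suffices to have $3\Delta$ generic Jacobians, where $\Delta$ is the maximum degree, whatever the number of factors, while $2\Delta-4$ can fail. Finally, we treat linear Gaussian dynamics, which have a single Jacobian. For acyclic interactions with self-loops, we give a necessary and sufficient graphical criterion for complete disentanglement.

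## 1 Introduction

Causal representation learning seeks high-level variables, and the causal graph relating them, from low-level observations. Temporal structure and auxiliary variables can make this problem identifiable (Hyvärinen et al., 2019; Khemakhem et al., 2020). Additive Gaussian noise remains an obstacle, because a rotation of isotropic noise still has independent coordinates.

Lachapelle et al. (2022) overcame this obstacle by asking the learned graph to be sparse, under a criterion on the true graph. Lachapelle and Lacoste-Julien (2022) removed the criterion and proved identifiability up to *consistency*. The strongest version we know is that of Lachapelle et al. (2026), which also covers nonparametric mechanisms. These results allow no spare edge and do not show that the entanglement permitted by consistency can occur. They also require derivatives of the mechanisms to span *all* matrices supported on the graph, which rules out linear dynamics. Even for linear Gaussian state-space models, Elvira (2026) reports knowing no general uniqueness result for sparse representatives.

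**Contributions:**

1. We determine which pairs of factors can be mixed, for every graph and every edge budget (Thm. 6). This contains the main theorem of Lachapelle and Lacoste-Julien (2022) and gives a necessary and sufficient criterion for complete disentanglement.
2. We lower the number of Jacobians required from the number of edges to $3\Delta$, which is optimal up to a constant factor (Prop. 7). For each graph without twins, we determine this number to within one (Thm. 9).
3. We give an exact criterion for first-order linear Gaussian dynamics with acyclic interactions and self-loops. The learned model may be nonparametric and its graph may have cycles (Thm. 10).
4. We sharpen the conclusion of the nonparametric theorems of Lachapelle et al. (2026) when every factor has a parent (Prop. 11).

Several ideas come from elsewhere. The reduction to rotations adapts arguments of Comon (1994) and Khemakhem et al. (2020). Finding a permutation in the support of an invertible matrix is the key step of Lachapelle et al. (2022); Li et al. (2022) study congruence of full matrix spaces supported on graphs. Ng et al. (2023) use sparsity to exclude rotations in static Gaussian ICA, and Lippe et al. (2023) use distinct interaction patterns for binary interactions. Brehmer et al. (2022) use an argument related to Lemma 12. Our use of algebraic independence follows rigidity theory (Connelly, 2005), and passing from finitely many solutions to a unique one has an analogue in Casarotti and Mella (2023). The obstruction in Thm. 10 resembles the covered edges of Chickering (1995) and, more closely, the super-covered edges that Améndola et al. (2025) found for Lyapunov models.

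## 2 Background

### 2.1 The latent causal model

We use the model of Lachapelle et al. (2026). For $t\le T$, we observe actions $a^{t-1}\in\mathcal A\subset\mathbb R^{d_a}$ and $X^t=\mathbf f(Z^t)+N^t$. The noise $N^t\sim\mathcal N(0,\sigma^2I)$ is independent of everything else, and $\sigma\geq0$ is fixed. The latent vector lies in a product $\mathcal Z=\prod_{i=1}^d\mathcal Z_i$ of open intervals, and $\mathbf f$ is a $C^1$ diffeomorphism onto a closed image. Given the *history* $u=(z^{<t},a^{<t})$, the vector $Z^t$ has density
$$p(z\mid u)=\prod_{i=1}^d p_i(z_i\mid u).$$
Each $p_i$ depends on $u$ only through the parents of $i$ in a graph $G=[G^z\ G^a]\in\{0,1\}^{d\times(d+d_a)}$. We identify binary matrices with sets of edges, so that $(i,j)\in G^z$ means $z_j\to z_i$. Parents and children are denoted by $\mathbf{Pa}$ and $\mathbf{Ch}$, and $\mathbb R_G$ is the space of real matrices supported on $G$. A model is a triple $\theta=(\mathbf f,p,G)$.

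Fix a history $u_0$ and define
$$\psi_i(z_i,u):=\partial_{z_i}\log\frac{p_i(z_i\mid u)}{p_i(z_i\mid u_0)},\qquad \psi:=(\psi_1,\dots,\psi_d)^\top .$$
Throughout, $p_i$ is positive and continuous in $(z_i,z^{<t})$, and $\psi_i$ is continuous in $z_i$ and differentiable in $z^{<t}$.

**Definition 1 (Sufficient variability).** Let $V_i$ be the span of the functions $\psi_i(z_i,\cdot)$, $z_i\in\mathcal Z_i$. A model has **sufficient variability** if none of these functions is identically zero and the sum $V_1+\dots+V_d$ is direct.

Factor $i$ is **Gaussian** if, after a change of coordinate on $\mathcal Z_i$, we have $p_i(\cdot\mid u)=\mathcal N(\mu_i(u),1)$ for all $u$. We always use this coordinate for the Gaussian factors of the ground truth.

Two kinds of spans measure how much the mechanisms vary:
$$\mathcal S^z:=\operatorname{span}\{D_{z^\tau}\psi(z,u)\},\qquad \mathcal S^a_\ell:=\operatorname{span}\{\psi(z,u')-\psi(z,u)\}.$$
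The first ranges over all $z$, $u$ and past times $\tau$. The second ranges over all $z$ and all $u,u'$ that differ only in action $\ell$. Let $\mathcal S\subset\mathbb R_G$ consist of the matrices $[A\ B]$ with $A\in\mathcal S^z$ and $B_{\cdot,\ell}\in\mathcal S_\ell^a$ for all $\ell$. When all factors are Gaussian, $\mathcal S^z$ is the span of the Jacobians of the mean $\mu$.

The **linear model with $m$ lags** is
$$Z^t=\sum_{r=1}^m\big(A_rZ^{t-r}+B_ra^{t-r}\big)+\varepsilon^t,\qquad \varepsilon^t\sim\mathcal N(0,I),\qquad M_r:=[A_r\ B_r]\in\mathbb R_G. \tag{1}$$
Here $T>m$, the set $\mathcal A$ is $\mathbb R^{d_a}$ or $\{0,1\}^{d_a}$, and terms preceding the start of the sequence are omitted. Each $M_r$ lies in $\mathcal S$. Sufficient variability means that $[M_1\cdots M_m]$ has full row rank.

A tuple of matrices in $\mathbb R_G$ is **generic** if its entries on $G$ are algebraically independent over $\mathbb Q$. Lebesgue-almost every tuple is generic.

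### 2.2 Equivalent models and consistency

A learned model $\hat\theta$ is **equivalent** to the ground truth $\theta$ if both give the same law of $X^{\le T}$ for all actions. The characteristic function of the noise has no zeros, so the noiseless laws then agree, and so do their supports. Hence $w:=\mathbf f^{-1}\circ\hat{\mathbf f}$ is a diffeomorphism. (Closedness of the images is used only to make them equal.) We write $y$ for the learned factors and identify histories through $w$. By continuity,
$$\hat p(y\mid u)=p(w(y)\mid u)\,|\det Dw(y)|,\qquad \hat\psi(y,u)=Dw(y)^\top\psi(w(y),u) \tag{2}$$
hold everywhere.

A **normalization** relabels the learned factors and applies a diffeomorphism to each one separately. We say that $\hat\theta$ **mixes** $i\neq j$ if some coordinate of $w^{-1}$ depends on both $z_i$ and $z_j$. Write $i\preceq j$ when
$$\mathbf{Pa}^z_i\subset\mathbf{Pa}^z_j,\qquad \mathbf{Ch}^z_i\subset\mathbf{Ch}^z_j,\qquad \mathbf{Pa}^a_i\subset\mathbf{Pa}^a_j. \tag{3}$$

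**Definition 2 (Consistency and complete disentanglement).** An equivalent model $\hat\theta$ is **consistent** with $\theta$ if, after normalization, $\hat G=G$ and $w_i$ depends on $y_j$ only when $i\preceq j$. It is **completely disentangled** if, after normalization, $\hat G=G$ and $w$ is the identity.

The main theorem of Lachapelle and Lacoste-Julien (2022) concerns two models in the same one-parameter exponential family, $p_i\propto h_i(z_i)\exp\{\mathbf T_i(z_i)\lambda_i(u)\}$, with $\mathbf T$ a diffeomorphism. In the coordinates $\mathbf T$, it states that sufficient variability, $\mathcal S=\mathbb R_G$ and $\|\hat G\|_0\le\|G\|_0$ imply that $w$ is affine and $\hat\theta$ is consistent with $\theta$.

### 2.3 Orthogonal identifiability

The following preliminary result replaces linear identifiability. It uses no sparsity and is proved in App. A.2.

**Proposition 3 (Conditions for orthogonal identifiability).** *Let $\hat\theta$ be equivalent to $\theta$. Assume that $\theta$ has sufficient variability and that at least one of the following holds:*

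- *(a) $\hat\theta$ has sufficient variability;*
- *(b) every factor of $\theta$ with $\dim V_i=1$ is Gaussian.*

*Then, after normalization, $w(y)=Qy$ for an orthogonal matrix $Q$, and row $i$ of $Q$ is a coordinate vector whenever factor $i$ is not Gaussian.*

Condition (a) is automatic in the exponential family above (App. A.8). Condition (b) places no restriction on the learner. One cannot drop both: for independent gamma variables with a common scale, $Z_1+Z_2$ and $Z_1/(Z_1+Z_2)$ are independent whatever the shapes (see Lukacs, 1955).

## 3 Sharp Disentanglement via Mechanism Sparsity

### 3.1 Twins and variability of finite order

**Definition 4 (Twins and price).** Factors $i\ne j$ are **twins** if rows $i,j$ of $G$ are equal and columns $i,j$ of $G^z$ are equal. Let $G^{ij}$ be the smallest graph containing $G$ in which $i$ and $j$ are twins. The **price** of the pair is $\kappa(i,j):=\|G^{ij}\|_0-\|G\|_0$.

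One obtains $G^{ij}$ by replacing rows $i,j$ with their union and then doing the same for columns $i,j$. Twins are the pairs for which (3) holds with equalities.

When $\mathcal S^z\neq\mathbb R_{G^z}$, a change of basis may delete an edge by cancellation. Our hypothesis allows this, but makes it expensive.

**Definition 5 (Order of variability).** The space $\mathcal S^z$ **has order $m$** if
$$\dim\{A^\top x:A\in\mathcal S^z\}+\dim\{Av:A\in\mathcal S^z\}\ge m$$
for all $x,v\in\mathbb R^d$ such that $x^\top Av=0$ for every $A\in\mathcal S^z$, although $x_iv_j\neq0$ for some $(i,j)\in G^z$.

If $\mathcal S^z=\mathbb R_{G^z}$, no such pair exists, so $\mathcal S^z$ has every order. Let $\Delta$ be the largest number of ones in a row or column of $G^z$.

### 3.2 Identifying the exact equivalence class

Our main theorem is proved in App. A.4.

**Theorem 6 (Sharp disentanglement via mechanism sparsity).** *Suppose the assumptions of Prop. 3 hold. Let $s\ge0$ be an integer and assume:*

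1. ***[Time-variability]*** *$\mathcal S^z$ has order $3\Delta+2s$.*
2. ***[Action-variability]*** *For all $\ell$, the space $\mathcal S^a_\ell$ contains every vector supported on $\mathbf{Ch}^a_\ell$.*
3. ***[Sparsity]*** *$\|\hat G\|_0\le\|G\|_0+s$.*

*Then, after normalization, $G\subset\hat G$, $w(y)=Qy$ with $Q$ orthogonal, and*
$$\hat\theta\text{ mixes }i\text{ and }j\ \implies\ i\text{ and }j\text{ are Gaussian and }\kappa(i,j)\le s.$$
*If $s=0$, then $\hat G=G$, and $Q_{ij}=0$ unless $i=j$ or $i,j$ are Gaussian twins.*

*Conversely, each Gaussian pair with $\kappa(i,j)\le s$ is mixed by some $\hat\theta$ satisfying the assumptions. For $s=0$, every orthogonal $Q$ of the stated form occurs.*

Thus, under the variability assumptions, the budget $\|G\|_0$ guarantees complete disentanglement **if and only if no two Gaussian factors are twins**. The **sparsity assumption** also tolerates an overestimate of $\|G\|_0$: no mixing occurs while $s$ is below the smallest price of a Gaussian pair.

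The **time-variability assumption** needs a number of Jacobians that does not depend on $d$ (App. A.5).

**Proposition 7 (The degree governs the number of Jacobians).**

1. *If $\mathcal S^z$ contains a generic $m$-tuple of $\mathbb R_{G^z}$, then it has order $m$. In particular, $3\Delta$ generic Jacobians suffice when $s=0$.*
2. *For each $\Delta\ge3$, there is a graph of maximum degree $\Delta$ on which every generic linear model with $2\Delta-4$ lags has sufficient variability, yet is equivalent to a linear model with no more edges that mixes two non-twins.*

#### 3.2.1 Examples & interpretation

In the running example of Lachapelle and Lacoste-Julien (2022), $G^z=0$, the factors $z_1,z_2$ have the single parent $a_1$, and $z_9,z_{10}$ have parents $a_1,a_5$. Consistency allows $z_1,z_2$ to depend on $y_9,y_{10}$. These pairs have price one, so Thm. 6 forces all four coefficients to vanish at budget $\|G\|_0$.

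The difference can be much larger. If $G^z=0$ and action $\ell$ targets $z_\ell,\dots,z_d$ for $\ell=1,\dots,d$, consistency allows a full triangular matrix, whereas Thm. 6 gives complete disentanglement.

As for variability, consider a ring in which each factor depends on itself and its two neighbours. The earlier theorem needs $3d$ linearly independent Jacobians. Nine generic ones now suffice for every $d$.

### 3.3 Counting Jacobians graph by graph

For graphs without twins, we can weaken both variability assumptions almost optimally. For a skew-symmetric $\Omega$, write $\Omega\cdot[A\ B]:=[\,\Omega A-A\Omega\ \ \ \Omega B\,]$.

**Definition 8 (Rigidity index).** The index $\rho(G)$ is the least $\rho\geq1$ for which some $M_1,\dots,M_\rho\in\mathbb R_G$ have the following property: the only skew-symmetric $\Omega$ with $\Omega\cdot M_r\in\mathbb R_G$ for all $r$ is zero.

This is a rank condition, so it can be tested at random matrices. The next result is proved in App. A.6.

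**Theorem 9 (The number of Jacobians, to within one).** *The index $\rho=\rho(G)$ is finite if and only if $G$ has no twins. In that case:*

1. *Thm. 6 remains true if its assumptions 1 and 2 are replaced by the condition that $\mathcal S$ contains a generic tuple of $\rho(s+1)+1$ matrices. For $s=0$, this number is $\rho+1$.*
2. *Every generic linear model with fewer than $\rho$ lags is equivalent to a linear model with graph $G$ that is not completely disentangled.*
3. *If $G^z$ has all self-loops and no cycle of length two, then $\rho=1$.*

For the graphs in part 3, **two** generic matrices therefore give complete disentanglement, whatever the degrees and whatever $G^a$ is. The earlier theorem needs up to $d(d+1)/2$ Jacobians on these graphs.

### 3.4 A graphical criterion for linear dynamics

Lachapelle and Lacoste-Julien (2022) present first-order linear transitions as the basic example violating their assumptions. For acyclic interactions with self-loops, we decide exactly when sparsity disentangles them (App. A.7).

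**Theorem 10 (Disentanglement from a single Jacobian).** *Suppose $G^z$ has all self-loops and no other directed cycle, and let $G^a$ be arbitrary. Let $\theta$ be a generic linear model with one lag. The following are equivalent:*

1. *Every equivalent model with $\|\hat G\|_0\le\|G\|_0$ is completely disentangled.*
2. ***[Graphical criterion]*** *$\kappa(i,j)\ge2$ for all $i\ne j$.*

The criterion fails exactly when two adjacent factors have the same action parents and, apart from themselves, the same latent parents and children.

Consider the scene of Lachapelle et al. (2026), in which a tree affects a robot, both affect a ball, and an action drives the robot. The three prices are $2$, $2$ and $3$, so generic linear dynamics are completely disentangled. Without the action, two prices drop to one. One lag is then insufficient, and two lags suffice by Thm. 9.

### 3.5 Sharpening nonparametric consistency

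The nonparametric theorems of Lachapelle et al. (2026) do not assume Def. 1. They conclude that $w_i$ depends on $y_j$ only if the action inclusion in (3) holds, or only if the two temporal inclusions hold, according to which graph is constrained.

**Proposition 11 (Entanglement is never one-sided).** *Let $\hat\theta$ be equivalent to $\theta$. Suppose that $\psi_1(z_1,\cdot),\dots,\psi_d(z_d,\cdot)$ are linearly independent for a dense set of $z$. Let $\preceq$ be any preorder such that $w_i$ depends on $y_j$ only when $i\preceq j$. Then $w_i$ depends on $y_j$ only when both $i\preceq j$ and $j\preceq i$.*

The hypotheses of those theorems imply ours as soon as every factor has a parent in the constrained graph (App. A.8). Their inclusions then become equalities.

## 4 Conclusion

Under our variability assumptions, mechanism sparsity leaves only rotations of Gaussian twins, and every other Gaussian pair has an explicit price in edges. The variability needed is governed by the degree of the graph, and a single Jacobian can suffice.

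All our results concern exact distributions, and some questions remain open. We have not closed the gap between $2\Delta-4$ and $3\Delta$, nor decided between $\rho$ and $\rho+1$ outside the setting of Thm. 10. Without Def. 1, we improve the conclusion of the nonparametric theory but not its hypotheses.

## A Theory

### A.1 Classical facts

We use two characterizations of the normal law, in which constants count as normal (see Kagan et al., 1973).

- **Cramér.** If a finite sum of independent real random variables is normal, then so is each summand.
- **Darmois–Skitovich.** If $Z_1,\dots,Z_n$ are independent and $\sum_i b_iZ_i$ is independent of $\sum_i c_iZ_i$, then each $Z_i$ with $b_ic_i\ne0$ is normal.

For finitely generated fields $K_0\subset K\subset\mathbb C$, we use the following (Lang, 2002, Ch. V and VIII).

- **(F1)** Every derivation of $K_0$ extends to $K$.
- **(F2)** If zero is the only derivation of $K$ vanishing on $K_0$, then $K$ is algebraic over $K_0$.
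- **(F3)** Every embedding $K_0\to\mathbb C$ extends to $K$.

We write $\mathbb Q(M)$ for the field generated by the entries of $M$.

By Jacobi's identity, each minor of an orthogonal matrix equals its complementary minor up to sign. By the Leibniz formula, the columns of an invertible matrix can be permuted so that its diagonal has no zero.

### A.2 Proof of Proposition 3

**Lemma 12 (Block triangular implies block diagonal).** *Let $\hat\theta$ be equivalent to $\theta$, and suppose the functions $\psi_i(z_i,\cdot)$ are linearly independent for a dense set of $z$. Let $\mathcal I,\hat{\mathcal I}$ be index sets of equal size, with complements $\mathcal J,\hat{\mathcal J}$. If $w_{\mathcal I}$ does not depend on $y_{\hat{\mathcal J}}$, then $w_{\mathcal J}$ does not depend on $y_{\hat{\mathcal I}}$.*

*Proof.* The matrix $Dw$ is block triangular, hence so is its inverse. Thus $(w^{-1})_{\hat{\mathcal I}}$ depends only on $z_{\mathcal I}$. It follows that $w_{\mathcal I}$ is a diffeomorphism in $y_{\hat{\mathcal I}}$, and that each map $w_{\mathcal J}(y_{\hat{\mathcal I}},\cdot)$ is a diffeomorphism onto $\prod_{i\in\mathcal J}\mathcal Z_i$.

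Integrate the first identity in (2) over $y_{\hat{\mathcal J}}$, and divide the identity by the result. Both densities factorize, so
$$\hat p_{\hat{\mathcal J}}(y_{\hat{\mathcal J}}\mid u)=p_{\mathcal J}(w_{\mathcal J}(y)\mid u)\,|\det D_{\hat{\mathcal J}}w_{\mathcal J}(y)|.$$
Divide by the same equation at $u_0$, take logarithms, and differentiate in $y_k$ for $k\in\hat{\mathcal I}$. This gives
$$\sum_{i\in\mathcal J}\partial_kw_i(y)\,\psi_i(w_i(y),\cdot)=0.$$
Hence $\partial_kw_{\mathcal J}$ vanishes on a dense set, and by continuity everywhere. ∎

*Proof of Prop. 3.* Sufficient variability implies the independence hypothesis of Lemma 12.

**Step 1: Removing the unmixed factors.** By (2),
$$\hat\psi_k(y_k,\cdot)=\sum_i\partial_kw_i(y)\,\psi_i(w_i(y),\cdot).$$
The sum of the $V_i$ is direct, so the $i$th term depends on $y$ only through $y_k$. Call it $\alpha_{ik}(y_k)$. It is nonzero exactly when $\partial_kw_i(y)\neq0$.

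Let $\mathcal R$ be the set of $i$ such that $w_i$ depends on at least two coordinates, and fix $i\in\mathcal R$. For $k\ne l$, any nonzero $\alpha_{ik}(y_k)$ and $\alpha_{il}(y_l)$ are proportional, since both are multiples of $\psi_i(w_i(y),\cdot)$ at a point $y$ with these two coordinates. Nonzero values occur for at least two indices, so all values of all the $\alpha_{ik}$ lie in one line. At each $y$, some $\partial_kw_i(y)$ is nonzero, so $\psi_i(w_i(y),\cdot)$ lies in this line. Thus $\dim V_i=1$.

If $i\notin\mathcal R$, then $w_i$ depends on a single $y_k$. By Lemma 12, no other $w_j$ depends on $y_k$, and we normalize so that $w_i(y)=y_k$. What remains is a diffeomorphism $w_{\mathcal R}$ of the other $|\mathcal R|$ learned coordinates.

**Step 2: Linearity.** For $i\in\mathcal R$, we can write $\psi_i(z_i,u)=c_i(z_i)\lambda_i(u)$ with $c_i$ continuous and nowhere zero. Use a primitive of $c_i$ as coordinate, which for a Gaussian factor can be the coordinate already chosen. Then $\psi_i=\lambda_i$ and
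$$p_i(z_i\mid u)\propto p_i(z_i\mid u_0)\,e^{z_i\lambda_i(u)}. \tag{4}$$
By Step 1, $\partial_kw_i$ now depends only on $y_k$. Hence $w_{\mathcal R}(y)=\sum_k\gamma_k(y_k)$ for $C^1$ curves $\gamma_k$ with nowhere vanishing derivative. We claim that each curve lies in a line.

Under (a), $\hat V_k$ is isomorphic to the span of the values of $\gamma_k'$. These $|\mathcal R|$ nonzero spaces $\hat V_k$ form a direct sum inside $\operatorname{span}\{\lambda_i:i\in\mathcal R\}$, so each has dimension one.

Under (b), draw $Y\sim\hat p(\cdot\mid u_0)$. Then $\sum_k\gamma_k(Y_k)$ is a Gaussian vector. Cramér's theorem, applied to every linear functional, shows that each $\gamma_k(Y_k)$ is a Gaussian vector. Its covariance has rank at most one, since otherwise a planar projection would have a density while being carried by a $C^1$ curve. Continuity and full support give the claim.

After normalization, we therefore have $w_{\mathcal R}(y)=Cy$ with $C$ invertible.

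**Step 3: Orthogonality.** Let $i\in\mathcal R$, and suppose column $i$ of $C^{-1}$ has a single nonzero entry, in row $k$. Then column $k$ of $C$ is a multiple of $e_i$, so no $w_j$ with $j\ne i$ depends on $y_k$. By Lemma 12, $w_i$ depends on $y_k$ alone, contradicting $i\in\mathcal R$.

Thus $Z_i$ appears in two independent coordinates of $C^{-1}Z_{\mathcal R}$. By Darmois–Skitovich, it is normal under $u_0$. By (4), it is normal with the same variance under every $u$, so factor $i$ is Gaussian. Scaling the true and learned coordinates of this block to unit variance gives $CC^\top=I$. ∎

### A.3 Central lemmas and definitions

For $M=[A\ B]$, put $M^Q:=[\,Q^\top AQ\ \ \ Q^\top B\,]$. Note that $(M^Q)^R=M^{QR}$. When $w(y)=Qy$, taking derivatives and differences of the second identity in (2) yields
$$M^Q\in\mathbb R_{\hat G}\qquad\text{for all }M\in\mathcal S. \tag{5}$$
This is the basic relation of Lachapelle et al. (2022).

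We call $(Q,\hat G)$ **cancellation-free** if $M^Q\in\mathbb R_{\hat G}$ for *all* $M\in\mathbb R_G$. Testing on matrices with one nonzero entry shows that this means
$$\begin{aligned}(i,j)\in G^z\text{ and }Q_{ik}Q_{jl}\ne0&\implies(k,l)\in\hat G^z,\\ (i,\ell)\in G^a\text{ and }Q_{ik}\neq0&\implies(k,\ell)\in\hat G^a.\end{aligned} \tag{6}$$
In earlier work, (6) is immediate from $\mathcal S=\mathbb R_G$. The next lemma derives it from the edge budget.

**Lemma 13 (Cancellations do not pay).** *Let $Q$ be orthogonal and satisfy (5). Under assumptions 1–3 of Thm. 6, $(Q,\hat G)$ is cancellation-free.*

*Proof.* Relabel the learned factors so that the diagonal of $Q$ has no zero.

**Step 1: Actions.** Assumption 2 and (5) give the second line of (6). In particular $G^a\subset\hat G^a$, so $\|\hat G^z\|_0\le\|G^z\|_0+s$. If $\Delta=0$ we are done, so assume $\Delta\ge1$.

**Step 2: The cost of a cancellation.** Call $(k,l)\notin\hat G^z$ a *cancellation* if it violates the first line of (6). Then $x=Q_{\cdot,k}$ and $v=Q_{\cdot,l}$ form a pair as in Def. 5. By (5), for $A\in\mathcal S^z$ the vectors $Q^\top A^\top x$ are supported on row $k$ of $\hat G^z$, and the vectors $Q^\top Av$ on its column $l$. This row and this column therefore contain at least $3\Delta+2s$ ones in total.

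A *line* is a row or a column. The *excess* $e(L)$ of a line $L$ is its number of ones in $\hat G^z$ minus its number of ones in $G^z$. We have shown that
$$\sum_Le(L)\le2s,\qquad e(\text{row }k)+e(\text{column }l)\ge\Delta+2s\ \text{ for every cancellation }(k,l). \tag{7}$$

**Step 3: No excess is negative.** Every element of $F:=G^z\setminus\hat G^z$ is a cancellation, because the diagonal of $Q$ has no zero. A line $L$ with $e(L)<0$ contains at least $-e(L)$ elements of $F$. By (7), the other line through each such element has excess at least $\Delta+2s+1$.

For every element of $F$ on a negative line, move one unit of excess from the other line to the negative one. A line contains at most $\Delta$ elements of $F$, so each line that gives keeps at least $2s+1$. Each negative line ends at zero or above, and all remaining lines are nonnegative and unchanged. If a negative line existed, the total would thus be at least $2s+1$, contradicting (7).

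**Step 4: Conclusion.** All excesses are nonnegative, so any two sum to at most $2s<\Delta+2s$. By (7), there is no cancellation. ∎

**Lemma 14 (The price of mixing).** *Let $Q$ be orthogonal and $(Q,\hat G)$ cancellation-free. If $Q_{ik}Q_{jk}\ne0$ with $i\ne j$, then $\|\hat G\|_0\ge\|G\|_0+\kappa(i,j)$.*

*Proof.* Rows $i$ and $j$ are orthogonal, so there is an $l$ such that $Q_{ik}Q_{jk}Q_{il}Q_{jl}<0$. These four entries are nonzero, and $Q_{ik}Q_{jl}$ and $Q_{il}Q_{jk}$ have opposite signs. The minor on rows $i,j$ and columns $k,l$ is therefore nonzero. By Jacobi's identity, so is the complementary minor.

We can thus relabel the columns so that $k=i$, $l=j$, and $Q_{nn}\neq0$ for all other $n$. Now $Q$ has no zero on the diagonal or on $\{i,j\}\times\{i,j\}$. By (6), $\hat G\supset G^{ij}$. ∎

**Lemma 15 (Rigidity implies algebraicity).** *Let $\rho=\rho(G)<\infty$, let $(M_1,\dots,M_\rho)$ be generic, and let $Q$ be orthogonal. Then $K:=\mathbb Q(Q,M_1,\dots,M_\rho)$ is algebraic over $K_0:=\mathbb Q(M_1^Q,\dots,M_\rho^Q)$.*

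*Proof.* Let $\partial$ be a derivation of $K$ that vanishes on $K_0$, applied entrywise to matrices. Differentiating $QQ^\top=I$ shows that $\Omega:=(\partial Q)Q^\top$ is skew-symmetric. Differentiating $M_r=(M_r^Q)^{Q^\top}$ gives $\Omega\cdot M_r=\partial M_r\in\mathbb R_G$.

Consider the linear map $\Omega\mapsto(\Omega\cdot M_r\bmod\mathbb R_G)_{r\le\rho}$. By Def. 8, it is injective for some tuple. Its minors are integer polynomials in the tuple, so it is injective for every generic tuple. Hence $\Omega=0$, so $\partial Q=0$ and $\partial M_r=0$. Thus $\partial=0$, and (F2) applies. ∎

### A.4 Proof of Theorem 6

By Prop. 3, we may take $w(y)=Qy$, and we relabel so that the diagonal of $Q$ has no zero. By Lemma 13, $(Q,\hat G)$ is cancellation-free. Then (6) gives $G\subset\hat G$.

Since $y=Q^\top z$, the model mixes $i$ and $j$ exactly when $Q_{ik}Q_{jk}\neq0$ for some $k$. Column $k$ has norm one, so in that case neither row is a coordinate vector, and both factors are Gaussian. Lemma 14 gives $\kappa(i,j)\le s$.

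If $s=0$, counting edges gives $\hat G=G$. Moreover, $Q_{ij}\ne0$ with $i\ne j$ implies $Q_{ij}Q_{jj}\ne0$, so $i$ and $j$ are Gaussian twins.

For the converse, we rotate the Gaussian factors, as in Lachapelle et al. (2026, Sec. 3.1). Let $Q$ be orthogonal and equal to the identity on the non-Gaussian factors. Set $\hat{\mathbf f}(y)=\mathbf f(Qy)$ and $Y^t=Q^\top Z^t$. The rotated factors are conditionally independent, with unit variance and means $\sum_iQ_{ik}\mu_i(u)$. This is an equivalent model with sufficient variability. Substituting $z_j=\sum_lQ_{jl}y_l$ in the mechanisms shows that it follows any graph $\hat G$ satisfying (6).

A rotation by $\pi/4$ in the plane of a Gaussian pair $i,j$ mixes that pair and satisfies (6) with $\hat G=G^{ij}$. An orthogonal matrix acting within classes of Gaussian twins satisfies (6) with $\hat G=G$. ∎

### A.5 Proof of Proposition 7

**Part 1.** Let $A_1,\dots,A_m\in\mathcal S^z$ be generic, and take $x$, $v$ and $(i,j)$ as in Def. 5. By (F1), the partial derivative with respect to $(A_r)_{ij}$ extends to a derivation $\partial_r$ of $\mathbb Q(A_1,\dots,A_m,x,v)$. Applying it to $x^\top A_nv=0$ gives
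$$(\partial_rx)^\top A_nv+(\partial_rv)^\top A_n^\top x=\begin{cases}-x_iv_j&\text{if }n=r,\\0&\text{otherwise.}\end{cases}$$
Since $x_iv_j\neq0$, the $m$ vectors $(A_nv,A_n^\top x)\in\mathbb R^{2d}$ are linearly independent. They lie in the product of the two spaces in Def. 5, whose dimensions therefore sum to at least $m$.

**Part 2.** Take $d=\Delta$, no actions, and let $G^z$ contain every entry except $(1,2)$. Neither factor $1$ nor factor $2$ has a twin. A generic $A_1$ is invertible, so sufficient variability holds.

Orthonormal pairs $(x,v)$ form a manifold of dimension $2\Delta-3$. On it, the map $(x,v)\mapsto(x^\top A_rv)_{r\le2\Delta-4}$ vanishes at $(e_1,e_2)$. Its derivatives in the tangent directions $(e_j,0)$ and $(0,e_j)$, for $j\ge3$, have entries $(A_r)_{j2}$ and $(A_r)_{1j}$. These form a square matrix with algebraically independent entries, which is invertible.

By the implicit function theorem, the map vanishes on a curve through $(e_1,e_2)$. Complete another nearby point of this curve to an orthogonal matrix $Q$ with first columns $x,v$. Then $Q^\top A_rQ\in\mathbb R_{G^z}$ for all $r$. The rotated linear model follows $G$ and mixes factor $1$ or factor $2$ with another factor. ∎

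### A.6 Proof of Theorem 9

If $i,j$ are twins, then $\Omega=e_ie_j^\top-e_je_i^\top$ maps $\mathbb R_G$ into itself, so $\rho=\infty$. Conversely, suppose there are no twins and $\Omega$ maps a basis of $\mathbb R_G$ into $\mathbb R_G$. Then $(e^{t\Omega},G)$ is cancellation-free for all real $t$. By Lemma 14, each $e^{t\Omega}$ is a signed permutation matrix, so $\Omega=0$. Hence $\rho<\infty$.

**Part 1.** App. A.4 uses assumptions 1 and 2 only to show that $(Q,\hat G)$ is cancellation-free, so it suffices to prove this. Put $N=\|G\|_0$ and $m=\rho(s+1)+1$, and let $M_1,\dots,M_m\in\mathcal S$ be generic. By (5), each $M_r^Q$ has at most $N+s$ nonzero entries. By Lemma 15, the field $K=\mathbb Q(Q,M_1,\dots,M_\rho)$ has transcendence degree at most $\rho(N+s)$.

Suppose $(Q,\hat G)$ is not cancellation-free. Then some entry of $M^Q$ outside $\hat G$ is a nonzero linear form in $M\in\mathbb R_G$, with coefficients in $K$. By (5), this form vanishes at each of the remaining $\rho s+1$ matrices. Each of them therefore adds at most $N-1$ to the transcendence degree. Genericity gives
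$$mN\le\rho(N+s)+(\rho s+1)(N-1)=mN-1,$$
a contradiction.

**Part 2.** Let $m<\rho$, and let $\mathbf M=(M_1,\dots,M_m)$ be generic. Define $\Phi(Q,\mathbf M'):=((M'_r)^{Q})_{r\le m}$ on $O(d)\times\mathbb R_G^m$. Its differential at $(I,\mathbf M)$ is
$$(\Omega,\dot{\mathbf M})\mapsto(\dot M_r-\Omega\cdot M_r)_{r\le m}.$$
Since $m<\rho$, the kernel contains a vector with $\Omega\ne0$.

The rank of $D\Phi$ does not depend on $Q$ and is maximal at generic tuples, so it is constant near $(I,\mathbf M)$. By the constant rank theorem, the fibre through this point contains points $(Q,\mathbf M')$ with $Q\ne I$ arbitrarily close to $I$. At such a point, $M_r^{Q^\top}=M_r'\in\mathbb R_G$ for all $r$. Rotating (1) by $Q^\top$ gives an equivalent model with graph $G$, and $Q^\top$ is not a signed permutation.

**Part 3.** Take $A=\operatorname{diag}(1,\dots,d)$ and $B=0$, so that $(\Omega A-A\Omega)_{ij}=(j-i)\Omega_{ij}$. For $i\ne j$, one of $(i,j)$ and $(j,i)$ is missing from $G^z$. Hence $\Omega\cdot[A\ B]\in\mathbb R_G$ forces $\Omega=0$. ∎

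### A.7 Proof of Theorem 10

Write $M=[A\ B]$ and $N=\|G\|_0$. Decompose $A=D+E$, where $D=\operatorname{diag}(\delta_1,\dots,\delta_d)$ and $E$ has zero diagonal. By acyclicity and genericity, the $\delta_i$ are the eigenvalues of $A$, and they are distinct and nonzero.

We first handle learned graphs without cycles. Allowing complex matrices here will let us exclude cycles afterwards.

**Lemma 16 (The sparsest Schur form is unique).** *Assume $\kappa(i,j)\geq2$ for all $i\ne j$. Let $R\in\mathbb C^{d\times d}$ satisfy $R^\top R=I$. Suppose that $M^R$ has at most $N$ nonzero entries, and that the graph of $R^\top AR$ has no cycle other than self-loops. Then $R$ is a signed permutation matrix.*

*Proof.* We deform $A$ towards its diagonal. The first order of the deformation recovers the adjacencies, and the second order recovers their directions.

**Step 1: Deformation.** Let $A'\in\mathbb R_{G^z}$ have distinct diagonal entries, and let $\xi_i(A')$ be its eigenvector for $A'_{ii}$ with $i$th entry one. By back substitution, $\xi_i$ is a rational function of $A'$ over $\mathbb Q$. For an ordering $\pi$ of the indices, apply Gram–Schmidt to the $\xi_i(A')$ in that order. Let $Q_\pi(A')$ be the orthogonal matrix whose column $i$ comes from $\xi_i(A')$. This matrix is smooth in $A'$, and $Q_\pi(D)=I$.

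Order the columns of $R$ so that $R^\top AR$ is upper triangular. The first $n$ columns then span an $A$-invariant subspace, which is spanned by $n$ of the eigenvectors. This defines an ordering $\pi$. In the $n$th subspace, the vectors orthogonal to the previous one for the bilinear form $x^\top v$ form the complex line through the real Gram–Schmidt vector. Hence $R=Q_\pi(A)$, up to the order and signs of its columns.

Let $H=[H^z\ H^a]$ be the support of $M^{Q_\pi(A)}$. Then $\|H\|_0\le N$, and $H^z$ is upper triangular in the order $\pi$. Each entry of $[A'\ B']^{Q_\pi(A')}$ is a rational function over $\mathbb Q$ times a positive normalizing factor. An entry that vanishes at the generic point $M$ therefore vanishes identically. With $Q(\epsilon):=Q_\pi(D+\epsilon E)$, we obtain
$$[\hat A(\epsilon)\ \hat B(\epsilon)]:=[D+\epsilon E\ \ B]^{Q(\epsilon)}\in\mathbb R_H\qquad\text{for all real }\epsilon .$$
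Write $Q(\epsilon)=I+\epsilon\Omega+O(\epsilon^2)$ with $\Omega$ skew-symmetric, and put $J:=E-E^\top$. Then
$$\hat A=D+\epsilon(E+D\Omega-\Omega D)+O(\epsilon^2),\qquad \hat B=B-\epsilon\,\Omega B+O(\epsilon^2), \tag{8}$$
$$\hat A-\hat A^\top=\epsilon\,Q(\epsilon)^\top JQ(\epsilon)=\epsilon J+\epsilon^2(J\Omega-\Omega J)+O(\epsilon^3). \tag{9}$$

**Step 2: Adjacencies.** By (8), $H$ contains all self-loops and all of $G^a$. By (9), it contains an edge between any two distinct factors adjacent in $G^z$. This accounts for $N$ edges. Thus $H$ is obtained from $G$ by reversing some edges of $G^z$.

For $(i,j)\notin H^z$, (8) gives $E_{ij}+(\delta_i-\delta_j)\Omega_{ij}=0$. For each pair $i\neq j$, at least one of $(i,j)$ and $(j,i)$ lies outside $H^z$. It follows that $\Omega_{ij}=c_{ij}J_{ij}$, where
$$c_{ij}=c_{ji}=\frac1{\delta_j-\delta_i}\quad\text{if the edge }(i,j)\in G^z\text{ is reversed},$$
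and $c$ is zero on all other pairs.

**Step 3: Neighbours of a reversed edge.** Let $k\ne l$ be nonadjacent. By (9),
$$0=(J\Omega-\Omega J)_{kl}=\sum_jJ_{kj}J_{jl}\,(c_{jl}-c_{kj}).$$
As $j$ ranges over the common neighbours of $k$ and $l$, the products $J_{kj}J_{jl}$ are, up to sign, distinct monomials in the entries of $E$. They are linearly independent over $\mathbb Q(D)$, so $c_{kj}=c_{jl}$. Since the $\delta_i$ are algebraically independent, this forces both coefficients to be zero. Hence any third factor adjacent to one endpoint of a reversed edge is adjacent to the other.

Likewise, for $(k,\ell)\notin G^a$, (8) gives $\sum_j\Omega_{kj}B_{j\ell}=0$. The nonzero entries of $B$ are algebraically independent over $\mathbb Q(A)$, which contains the entries of $\Omega$. So $\Omega_{kj}=0$ for all $j\in\mathbf{Ch}^a_\ell$. Hence the endpoints of a reversed edge have the same action parents.

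**Step 4: No edge is reversed.** Otherwise, choose a reversed edge $j\to i$ of $G^z$ whose endpoints are closest in a fixed topological order. If $G^z$ had a path $j\to k\to i$ through a third factor, neither of its edges would be reversed, and $H^z$ would have a cycle. A path $i\to k\to j$ is excluded by acyclicity.

By Step 3, every other factor is thus a parent of both $i$ and $j$, a child of both, or adjacent to neither. Adding the single edge $i\to j$ makes them twins, contradicting $\kappa(i,j)\ge2$.

Therefore $H=G$, and $A$ is already upper triangular in the order $\pi$. The invariant subspaces of Step 1 are then coordinate subspaces, so $Q_\pi(A)$ is diagonal. ∎

*Proof of Thm. 10.* **(1 ⇒ 2).** Every price is at least one, because $G^z$ has all self-loops and no cycle of length two. Suppose $\kappa(i,j)=1$. The block of $A$ on $\{i,j\}$ is then triangular, with distinct diagonal entries and one nonzero off-diagonal entry. It therefore has a real unit eigenvector with two nonzero coordinates.

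Let $Q$ be the rotation of this plane sending $e_i$ to that eigenvector. Then $M^Q\in\mathbb R_{G^{ij}}$, and its entry $(j,i)$ vanishes. The rotated model has at most $N$ edges and mixes $i$ and $j$.

**(2 ⇒ 1).** Since $A$ is invertible and all factors are Gaussian, Prop. 3 applies through (b). We obtain $w(y)=Qy$ and $\hat M:=M^Q\in\mathbb R_{\hat G}$.

By part 3 of Thm. 9 and Lemma 15, $\mathbb Q(Q,M)$ is algebraic over $\mathbb Q(\hat M)$. The latter field thus has transcendence degree at least $N$. Since $\|\hat G\|_0\le N$, we conclude that $\|\hat G\|_0=N$ and that $\hat M$ is generic in $\mathbb R_{\hat G}$.

Suppose $\hat G^z$ has a directed cycle of length $n\ge2$. A matrix supported on this cycle, with weights of product $-1$, has characteristic polynomial $x^{d-n}(x^n+1)$, which has a non-real root. Having a non-real eigenvalue is an open condition. So there is a generic real matrix $\hat M'=[\hat A'\ \hat B']\in\mathbb R_{\hat G}$ such that $\hat A'$ has a non-real eigenvalue.

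By (F3), the field isomorphism sending $\hat M$ to $\hat M'$ extends to an embedding of $\mathbb Q(Q,M)$ in $\mathbb C$. Let $U$ and $M'=[A'\ B']$ be the images of $Q$ and $M$. Then $U^\top U=I$, the matrix $M'$ has support $G$, and $(M')^U=\hat M'$. Since $\hat M'$ is real, complex conjugation gives
$$\overline{M'}=(M')^R,\qquad\text{where } R:=U\,\overline U^{\top}\text{ satisfies }R^\top R=I.$$
Use (F3) again to extend the isomorphism sending $M'$ to $M$ to the field $\mathbb Q(M',R)$, and let $R_0$ be the image of $R$. Then $R_0^\top R_0=I$, and $M^{R_0}$ has support $G$. By Lemma 16, $R_0$ is a signed permutation matrix, and hence so is $R$.

But $R=U\overline U^\top$ is Hermitian positive definite, so its diagonal is positive and $R=I$. Thus $M'$ is real. Being supported on $G^z$, the matrix $A'$ has only real eigenvalues. This is a contradiction, because $A'$ is similar to $\hat A'$.

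Hence $\hat G^z$ has no cycle other than self-loops. Lemma 16 shows that $Q$ is a signed permutation matrix. Since $\hat G$ is the support of $M^Q$, the model is completely disentangled. ∎

### A.8 Connecting to the earlier theorems

**The exponential family theorem.** Assume the hypotheses of Lachapelle and Lacoste-Julien (2022), with the regularity conventions of Sec. 2.1. In the coordinates $\mathbf T$, we have $\psi_i=\lambda_i-\lambda_i(u_0)$, so their sufficient variability is Def. 1. By (2), the functions $\hat\psi_k(y_k,\cdot)$ are linearly independent. Each $\hat V_k$ has dimension at most one, so condition (a) of Prop. 3 holds.

Their other two variability assumptions say that $\mathcal S=\mathbb R_G$, which is unaffected by rescaling the Gaussian factors to unit variance. Thm. 6 therefore applies with $s=0$. Twins satisfy (3), so its conclusion implies consistency. Finally, in the coordinates $\mathbf T$ neither $\psi$ nor $\hat\psi$ depends on the current state. By (2) and linear independence, $Dw$ is constant, so $w$ is affine.

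**Proof of Proposition 11.** Suppose $j\not\preceq i$, and put $\mathcal I=\hat{\mathcal I}=\{k:j\preceq k\}$. By transitivity, $w_{\mathcal I}$ depends only on $y_{\mathcal I}$. Since $j\in\mathcal I$ and $i\notin\mathcal I$, Lemma 12 shows that $w_i$ does not depend on $y_j$. ∎

**The nonparametric theorems.** The sufficient influence assumptions of Lachapelle et al. (2026) require a spanning condition at almost every $z$. In the temporal case, certain matrices $D_{z^\tau}\psi(z,u)$ must span $\mathbb R_{G^z}$. In the action case, the derivatives or differences of $\psi(z,\cdot)$ in each action $\ell$ must span the vectors supported on $\mathbf{Ch}^a_\ell$.

If $x^\top\psi(z,\cdot)=0$ at such a $z$, then $x^\top$ annihilates all these matrices or vectors. Hence $x_i=0$ for every factor $i$ with a parent in the corresponding graph. When every factor has such a parent, this is the independence hypothesis of Prop. 11.
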